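# THE COOLDOWN SETS THE SCALING EXPONENTS OF ADAMW

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

For smooth losses with bounded gradient variance and the μ-Kurdyka–Łojasiewicz property, the BST rule for `AdamW` keeps the learning rate fixed as the token budget $T$ grows, takes batches of size $B\propto T^{2/3}$, and predicts a loss gap of order $T^{-1/3}$. Its proof needs a learning rate that is small in terms of the stability constant $\nu$, and does not cover schedules. We find the exact exponents when $\nu=O(T^{-1/3})$, the momenta are fixed with $0<\beta_1<\sqrt{\beta_2}<1$, and the learning rate is cooled to zero with polynomial order $p\ge1$.

We construct a single two-parameter loss and token distribution on which, for all large $T$, a fixed peak learning rate and $B\asymp T^b$ leave a gap of at least $T^{-\chi-o(1)}$, where $\chi=\min\{p(1-b)/(p+1),\,b/2\}$. Weight decay and iterate averaging do not remove this gap. For small total weight decay, we prove a matching upper bound on the whole class. Under a linear cooldown, the BST rule therefore has worst-case exponent $1/6$, and the best batch size is $T^{1/2}$, with exponent $1/4$. At the BST batch size, a fixed superpolynomial cooldown attains $T^{-1/3}\log^{1+\delta}T$, while no fixed nonincreasing schedule guarantees $T^{-1/3}\log T$.

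## 1 INTRODUCTION

We study what `AdamW` can achieve when a learning-rate schedule tuned on a short run is stretched over a longer one. A run spends $T$ tokens in $K=\lfloor T/B\rfloor$ steps, and its quality is the final loss gap $f(w_K)-f^\star$.

Anonymous (2026) derive the batch–sequence–token (BST) rule for `AdamW` under the μ-Kurdyka–Łojasiewicz (μ-KŁ) condition. The rule takes $B\propto T^{2/3}$, leaves the learning rate and momenta unchanged, and gives a gap of order $T^{-1/3}$. The unchanged learning rate distinguishes it from the rule of Islamov et al. (2026), whose conditional-gradient step size decays as $T^{-1/3}$.

The learning rate in that guarantee is at most of order $\nu^{3/2}$, so the updates shrink with the gradient as they do in `SGD`. The accompanying NanoGPT experiments instead use $\nu=10^{-8}$, a peak learning rate near $10^{-3}$, and a linear cooldown. The analysis of schedules is left open. We show that the guarantee does not extend to small $\nu$ and polynomial cooldowns, and we determine what replaces it (Table 1). Our contributions are the following.

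1. **Convergence analysis.** We bound the last-iterate gap of `AdamW` for general schedules, every $\nu\ge0$, and small total weight decay, without assuming bounded gradients (Theorem 1).
2. **One hard instance for all budgets.** For fixed momenta and $\nu=O(T^{-1/3})$, a single loss on $\mathbb R^2$ attains the exponent of this bound. It does so for every cooldown order $p\ge1$, peak learning rate $T^{-a}$, and batch size $T^b$, where $a\ge0$, $b>0$ and $a+b<1$ (Theorem 2). On the same instance, `SGD` with the BST rule attains $O(T^{-1/3})$.
3. **Scaling rules.** In this regime, a fixed peak learning rate calls for $B\propto T^{2p/(3p+1)}$ and gives the exponent $p/(3p+1)$ (Corollary 2).
4. **The cost of transferring a schedule.** At the BST batch size, every fixed nonincreasing schedule loses more than a factor $O(\log T)$ in the worst case. A factor $\log^{1+\delta}T$ suffices for every $\delta>0$ (Theorem 4).

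**Table 1:** Worst-case loss gap of `AdamW` at a fixed peak learning rate, up to $T^{o(1)}$, under the hypotheses of Corollary 2. One instance attains every entry.

| Cooldown to zero | Gap at $B\propto T^{2/3}$ | Best batch size | Gap at that batch size |
|---|---|---|---|
| Linear or 1−sqrt ($p=1$) | $T^{-1/6}$ | $T^{1/2}$ | $T^{-1/4}$ |
| Cosine ($p=2$) | $T^{-2/9}$ | $T^{4/7}$ | $T^{-2/7}$ |
| Order $p$ | $T^{-p/(3p+3)}$ | $T^{2p/(3p+1)}$ | $T^{-p/(3p+1)}$ |

## 2 RELATED WORKS

**Lower Bounds under Gradient Domination.** Anonymous (2026) and Masiha et al. (2026) show that $T^{-1/3}$ cannot be beaten under μ-KŁ, using the stochastic zero-chains of Arjevani et al. (2023). Their instances and dimensions change with the target accuracy, and their bounds do not distinguish between schedules. Hinder & Jiang (2026) nest hard instances into one problem that stays hard along a sequence of budgets. Our instance also has infinitely many stages. Its bound is specific to `AdamW`, is polynomially larger than $T^{-1/3}$, and holds at every large budget.

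**Learning-Rate Schedules.** Closest to our upper bound, Attia & Koren (2025) show that in convex `SGD`, a cooldown of order $p$ reduces the cost of an overestimated step size to its $(2p+1)$-th root. We share their view that a suffix of the run determines the error. Li et al. (2026) show that the cooldown order can cap the rate of `SGD` in kernel regression. Singh et al. (2026) relate the need for a cooldown to the normalization in the optimizer. We obtain matching exponents for `AdamW` on a nonconvex class.

**Oscillations and Counterexamples for Adam.** Oscillations of Adam at the edge of stability are studied by Cohen et al. (2022) and Fong & Yang (2026). Wen et al. (2025) describe training as oscillation across a valley, and Damian et al. (2023) show that oscillations exert a force on the remaining coordinates. Our construction turns such a force into a barrier, and we control the discrete stochastic dynamics over the whole run. Two further ingredients are borrowed. The small-batch bound uses rare large gradients, as in Reddi et al. (2018). Theorem 3 interpolates through a constant-gradient trajectory, as in the one-dimensional example of Toint (2023).

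## 3 PROBLEM FORMULATION, NOTATION, AND ASSUMPTIONS

**Notation.** Parameters are $w\in\mathbb R^d$, the norm $\|\cdot\|$ is Euclidean, and $f^\star=\inf f>-\infty$. The symbols $\lesssim$, $\asymp$ and $O(\cdot)$ hide constants independent of $T$ and of the step index. They do not hide logarithms.

**Algorithm.** We use the standard bias-corrected `AdamW` (Loshchilov & Hutter, 2019), started at $w_0=0$. Write $\alpha=1-\beta_1$ and $\beta=1-\beta_2$, and set

$$\alpha_{k,i}=\frac{\alpha(1-\alpha)^{k-i}}{1-(1-\alpha)^{k+1}},\qquad \beta_{k,i}=\frac{\beta(1-\beta)^{k-i}}{1-(1-\beta)^{k+1}}.$$

Coordinatewise, and with $0/0=0$, the update for $0\le k<K$ is

$$m_k=\sum_{i\le k}\alpha_{k,i}g_i,\quad v_k=\sum_{i\le k}\beta_{k,i}g_i^2,\quad u_k=\frac{m_k}{\sqrt{v_k}+\nu},\quad w_{k+1}=(1-\eta_k\lambda)w_k-\eta_ku_k .$$

We always assume $\eta_k>0$, $\nu\ge0$ and $0\le\eta_k\lambda<1$. Unless stated otherwise, $\alpha,\beta\in(0,1)$ are fixed and $\kappa:=(1-\alpha)/\sqrt{1-\beta}<1$. This includes $(\beta_1,\beta_2)=(0.9,0.95)$. We put

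$$U=\big(\beta(1-\kappa^2)\big)^{-1/2},\qquad S_k=\sum_{i=k}^{K-1}\eta_i .$$

**Assumptions.** We work in the class of Anonymous (2026).

**Assumption 1.** *The gradient $\nabla f$ is $L$-Lipschitz on $\mathbb R^d$.*

**Assumption 2.** *The inequality $\|\nabla f(w)\|\ge\mu(f(w)-f^\star)$ holds on a compact set that almost surely contains the convex hull of the iterates.*

**Assumption 3.** *Each $g_k$ averages $B$ fresh independent token gradients at $w_k$, each unbiased and of variance at most $\sigma_\star^2$.*

The compact set may depend on $T$, but $L$, $\mu$ and $\sigma_\star$ may not.

**Definition 3.1 (Scaling regime).** *Let $p\ge1$, $a\ge0$, $b>0$ and $a+b<1$. A family of runs indexed by $T$ is in regime $(p,a,b)$ if*

$$B\asymp T^b,\qquad \nu=O(T^{-1/3}),\qquad \eta_k\asymp T^{-a}\,\omega_k\,(1-k/K)^p,$$

*where $\omega_k\equiv1$ (no warmup) or $\omega_k=(k+1)/K$ (linear warmup). Its exponents are*

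$$\chi_1=\frac{a+p(1-b)}{p+1},\qquad \chi_2=\frac b2,\qquad \chi=\min\{\chi_1,\chi_2\}.$$

The definition covers warmup–stable–decay schedules whose phases occupy fixed fractions of the run. The BST rule is the case $a=0$, $b=2/3$. The condition on $\nu$ says that it is at most of the order of the predicted gap. For scale, $10^{-8}\le T^{-1/3}$ up to $T=10^{24}$. Since $a<\chi_1<1-b$, every regime has $\chi<1/3$.

## 4 CONVERGENCE ANALYSIS OF ADAMW WITH A SCHEDULE

The schedule enters our bound through $S_0$ and one further number $\rho$, which compares recent step sizes with the distance left to travel:

$$\tilde\eta_k=\Big(\sum_{i\le k}\beta_{k,i}\Big(\sum_{l=i}^k\eta_l\Big)^2\Big)^{1/2},\qquad \rho=\max_{k<K}\frac{\tilde\eta_k}{1+\mu S_k}.$$

**Theorem 1.** *Let Assumptions 1–3 hold, with $\mu\eta_k\le1$ for all $k$ and $\lambda S_0\le1/(2U)$. Then*

$$\mathbb E[f(w_K)-f^\star]\le e^{-\mu S_0/2}\big(f(w_0)-f^\star\big)+\frac{84U^2}{\mu}\Big(Ld\rho+\sigma_\star\sqrt{d/B}+d\nu\Big).$$

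**Corollary 1.** *Fix an instance satisfying Assumptions 1–3. In regime $(p,a,b)$ with $\lambda S_0\le1/(2U)$, the expected final gap is $O(T^{-\chi})$.*

The proofs are in Appendix A. Under the BST rule, $\lambda\propto T^{-1/3}$ and $S_0\asymp T^{1/3}$, so the weight-decay condition restricts only the prefactor of $\lambda$.

## 5 LOWER BOUNDS UNDER THE μ-KŁ CONDITION

### 5.1 One Instance for All Budgets

**Theorem 2.** *There are a loss $f:\mathbb R^2\to\mathbb R$ and a token distribution, satisfying Assumptions 1 and 3 with $L=4$ and $\sigma_\star=1$, such that the following hold in every regime $(p,a,b)$, for all momenta and weight decays allowed in Section 3.*

*(i) Assumption 2 holds with a constant $\mu>0$ independent of $T$.*

*(ii) For every $\delta>0$ and all large $T$, with probability at least $1-1/T$,*

$$f(w)-f^\star\ge T^{-\chi-\delta}\qquad\text{for all }w\in\operatorname{conv}\{w_0,\dots,w_K\}.$$

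*(iii) If $\chi_1\le\chi_2$, and in particular if $b=2/3$, claims (i) and (ii) also hold for a second fixed token distribution whose gradients along the run are bounded independently of $T$.*

Part (iii) shows that the bounded-gradient assumption of Anonymous (2026) does not rescue the BST rule. The proof is in Appendix B.

For $y\ge0$, the loss has the form

$$f(x,y)=e^{-y}+\frac{x^2}{2}+\frac{x^2h(y)}{x^2+h(y)}.$$

Its valley floor $x=0$ always descends in $y$. Where the profile $h\ge0$ rises, the valley walls slope the other way. We prove that `AdamW` is very unlikely to stay near the floor for more than $O(\sqrt{\log T})$ consecutive steps. Each visit to a wall leaves enough backward momentum to cancel the forward pull until the next visit. Progress below loss $\varepsilon$ therefore waits until the learning rate has dropped to about $\varepsilon$.

**Corollary 2.** *In regime $(p,a,b)$ with $\lambda S_0\le1/(2U)$, the instance of Theorem 2 satisfies*

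$$\mathbb E[f(w_K)-f^\star]=T^{-\chi+o(1)},$$

*and no fixed instance has a smaller exponent. For $0\le a<1/3$, the unique best batch exponent and the resulting loss exponent are*

$$b=\frac{2(a+p)}{3p+1},\qquad \chi=\frac{a+p}{3p+1}.$$

*Proof.* Combine Corollary 1 and Theorem 2. As $\chi_1$ decreases in $b$ and $\chi_2$ increases, the best $b$ equates them. This $b$ satisfies $a+b<1$ exactly when $a<1/3$. ∎

For a given cooldown order, $\chi$ approaches $1/3$ only as $(a,b)\to(1/3,2/3)$. Thus `AdamW` with small $\nu$ needs the same learning-rate decay as the method of Islamov et al. (2026). In contrast, `SGD` with step size $1/4$ and $B\asymp T^{2/3}$ attains $O(T^{-1/3})$ on this instance (Section B.5).

### 5.2 Arbitrary Momenta, Schedules, and Dimensions

If the loss may depend on the run, the schedule term has a nonasymptotic lower bound that needs no noise.

**Theorem 3.** *Let $d\ge2$, let $\alpha,\beta\in(0,1]$ be arbitrary, and let $\eta_k\le1/(2\mu)$. Set $\hat\eta_k=\eta_k\prod_{i<k}(1-\eta_i\lambda)$. Suppose that $0<(d-1)\gamma\le L/(112\mu)$, that $d=2$ or $\nu\le\gamma$, and that*

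$$\frac{\gamma}{\gamma+\nu}\sum_{k:\ \hat\eta_k<36(\gamma+\nu)/L}\hat\eta_k\le\frac1{12\mu}.\tag{1}$$

*Then some $f:\mathbb R^d\to\mathbb R$ with exact gradients satisfies Assumptions 1 and 2 and has $f-f^\star\ge(d-1)\gamma/(8\mu)$ on the convex hull of the iterates.*

Appendix C proves this and derives two consequences for the schedules of Definition 3.1 with $\lambda S_0=O(1)$. First, the linear dependence on $d$ in the schedule term of Theorem 1 is tight for small $\nu$. Second, for $d=2$, a fixed peak, and any $\nu$ and momenta, the worst-case gap is

$$\gtrsim\min\big\{K^{-p/(p+1)},\ \nu^{-1/p}K^{-1}\big\}.\tag{2}$$

So retuning the momenta with $T$ cannot restore the BST rate at the BST batch size when $\nu=O(T^{-1/3})$. For a fixed $\nu>0$, the bound $K^{-p/(p+1)}$ persists up to $K\asymp\nu^{-1-1/p}$.

## 6 TRANSFERRING ONE SCHEDULE ACROSS BUDGETS

Corollary 2 favors cooldowns that vanish faster than any polynomial. Such a cooldown recovers the BST exponent, and we can identify the power of the logarithm that it costs.

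**Theorem 4.** *Fix $d\ge2$, $L$, $\mu$ and $\sigma_\star$. Let $B=K^2$, $T=K^3$, $\nu=O(T^{-1/3})$ and $\lambda S_0\le1/(2U)$. Let $\eta_k=\varphi(1-k/K)$, where $\varphi:(0,1]\to(0,1/(2\mu)]$ is nondecreasing and independent of $T$. Let $\mathcal E(T)$ be the supremum of the expected final gap over instances satisfying Assumptions 1–3.*

*(i) No such $\varphi$ gives $\mathcal E(T)=O(T^{-1/3}\log T)$.*

*(ii) For every $\delta>0$ and $0<\eta\le1/(2\mu)$, the shape $\varphi(t)=\eta\exp(1-t^{-1/\delta})$ gives $\mathcal E(T)=O(T^{-1/3}\log^{1+\delta}T)$.*

The proof is in Appendix C.

## 7 CONCLUSION AND FUTURE WORK

With a small stability constant and a transferred peak learning rate, the worst-case exponents of `AdamW` under μ-KŁ are set by the order at which the schedule vanishes. Every cooldown of order $p\ge1$ falls polynomially short of $T^{-1/3}$, already on one loss with two parameters.

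These results concern the function class, and we make no empirical claim about language models. Three questions remain. Our loss has a Lipschitz gradient but no Lipschitz Hessian, and more smoothness may improve the exponents. The branch $\chi=\chi_2<\chi_1$ uses tokens that have only a uniformly bounded variance. Finally, we have not determined whether momenta that vary with $T$ help at small batch sizes.

# Appendix

## A CONVERGENCE ANALYSIS FOR ADAMW

### A.1 Auxiliary Lemmas

The weights $\alpha_{k,i}$ sum to one over $i\le k$, and

$$\alpha(1-\alpha)^{k-i}\le\alpha_{k,i}\le(1-\alpha)^{k-i},\qquad\sum_{i\le k-j}\alpha_{k,i}\le(1-\alpha)^j.\tag{3}$$

The same holds with $\beta$ in place of $\alpha$. Also, $m_k=(1-\alpha_{k,k})m_{k-1}+\alpha_{k,k}g_k$.

**Lemma 1.** *The following hold in each coordinate.*

*(i) For $j\ge0$, we have $\big|\sum_{i\le k-j}\alpha_{k,i}g_i\big|\le U\kappa^j\sqrt{v_k}$. Hence $|u_k|\le U$, and $-u_k\le U\kappa^j$ whenever $\sum_{k-j<i\le k}\alpha_{k,i}g_i\ge0$.*

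*(ii) We have $|w_k|\le US_0$ and $|w_{k+1}-w_k|\le2U\eta_k$.*

*(iii) For $c\in\mathbb R$ and $\Delta^2=\sum_{i\le k}\beta_{k,i}(g_i-c)^2$, we have $cu_k\ge|c|-U(2\Delta+\nu)$.*

*Proof.* (i) By (3), $\sum_{i\le k-j}\alpha_{k,i}^2/\beta_{k,i}\le U^2\kappa^{2j}$. Apply Cauchy–Schwarz.

(ii) The inequality $|w_{k+1}|\le(1-\eta_k\lambda)|w_k|+U\eta_k$ gives both $|w_k|\le US_0$ and $\lambda|w_k|\le U$ by induction. The latter bounds the step.

(iii) Applying (i) to the sequence $g_i-c$ gives $|m_k-c|\le U\Delta$. The triangle inequality gives $\big|\sqrt{v_k}-|c|\big|\le\Delta$. So

$$|c|u_k-c=(|c|-\sqrt{v_k}-\nu)u_k+(m_k-c)$$

has absolute value at most $U(2\Delta+\nu)$. Multiply by the sign of $c$. ∎

**Lemma 2.** *For a schedule as in Definition 3.1, set $r=(T^{-a}K^{-p})^{1/(p+1)}\asymp T^{-\chi_1}$. Then:*

*(i) $\eta_i\lesssim\eta_k(1+|i-k|)^{p+1}$ for all $i,k<K$;*

*(ii) $\sum_{k:\,\eta_k<t}\eta_k\lesssim(t/r)^{1+1/p}$ for all $t>0$;*

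*(iii) $\rho\lesssim r$.*

*Proof.* Write $\eta=T^{-a}$.

(i) Both $(i+1)/(k+1)$ and $(K-i)/(K-k)$ are at most $1+|i-k|$.

(ii) Since $(t/r)^{1+1/p}=tK(t/\eta)^{1/p}$, it suffices to show that the sum has $O(K(t/\eta)^{1/p})$ terms. This is clear unless $t/\eta$ is below a small constant. In that case, a term with $k\ge K/2$ has $K-k\lesssim K(t/\eta)^{1/p}$. A term with $k<K/2$ occurs only with warmup, and has $k+1\lesssim Kt/\eta\le K(t/\eta)^{1/p}$.

(iii) For $l\le k$ we have $\eta_l\lesssim\eta(1-k/K)^p(1+k-l)^p$, so (3) gives $\tilde\eta_k\lesssim\eta(1-k/K)^p$. Also $S_k\gtrsim\eta K(1-k/K)^{p+1}$. Hence $\tilde\eta_k\lesssim rS_k^{p/(p+1)}\lesssim r(1+\mu S_k)$. ∎

### A.2 Proof of Theorem 1 and Corollary 1

Let $F_k=\mathbb E[f(w_k)-f^\star]$ and $\Delta_k^2=\sum_{i\le k}\beta_{k,i}\|g_i-\nabla f(w_k)\|^2$. Summing Lemma 1(iii) over coordinates gives

$$\langle\nabla f(w_k),u_k\rangle\ge\|\nabla f(w_k)\|_1-2U\sqrt d\,\Delta_k-Ud\nu .$$

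Split $g_i-\nabla f(w_k)$ at $\nabla f(w_i)$. Assumptions 1 and 3 and Lemma 1(ii) yield

$$\mathbb E\Delta_k\le\sigma_\star/\sqrt B+2UL\sqrt d\,\tilde\eta_k .$$

By Lemma 1(ii), $\lambda\|w_k\|_\infty\le1/2$ and $\|w_{k+1}-w_k\|^2\le4U^2d\eta_k^2$. Smoothness therefore gives

$$f(w_{k+1})\le f(w_k)-\eta_k\langle\nabla f(w_k),u_k\rangle+\tfrac12\eta_k\|\nabla f(w_k)\|_1+2U^2Ld\eta_k^2 .$$

Take expectations, and use Assumption 2, $U\ge1$, and $\eta_k\le\tilde\eta_k\le\rho(1+\mu S_k)$. With $M=Ld\rho+\sigma_\star\sqrt{d/B}+d\nu$,

$$F_{k+1}\le e^{-\mu\eta_k/2}F_k+6U^2M\,\eta_k(1+\mu S_k).$$

Since $\mu\eta_k\le1$,

$$\sum_k\eta_k(1+\mu S_k)e^{-\mu S_{k+1}/2}\le e^{1/2}\int_0^\infty(2+\mu s)e^{-\mu s/2}\,ds\le\frac{14}\mu .$$

Unrolling the recursion proves Theorem 1.

For Corollary 1, decrease $\mu$ by a constant factor if needed, so that $\mu\eta_k\le1$. Then use Lemma 2(iii), $S_0\asymp T^{1-a-b}$, and $\chi<1/3$. ∎

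## B LOWER BOUND ON A FIXED INSTANCE

### B.1 The Loss and the Oracle

For $n\ge2$, stage $n$ is the interval $I_n=[n^3,(n+1)^3)$. It has length $\ell_n$, first half $I_n^-$ and second half $I_n^+$. Put $G_n=e^{-n^3+n^2}$. Set $h(y)=0$ for $y<8$, and for $y\in I_n$ set

$$A_n(y)=\frac{(y-n^3)((n+1)^3-y)}{\ell_n},\qquad h(y)=\int_0^{A_n(y)}\min\{s,G_n\}\,ds .$$

Then $h\ge0$ is $C^1$ and $|h''|\le1$ almost everywhere, so $h'^2\le2h$. Moreover, $0\le h'\le G_n$ on $I_n^-$ and $-G_n\le h'\le0$ on $I_n^+$. On the first quarter of $I_n$ we have $A_n'\ge1/2$ and $\frac34(y-n^3)\le A_n(y)\le y-n^3$. Thus

$$h'(y)\ge G_n/2\quad\text{and}\quad h(y)\le G_n(y-n^3)\qquad\text{if }2G_n\le y-n^3\le\ell_n/4.\tag{4}$$

Let $V(y)=e^{-y}$ for $y\ge0$ and $V(y)=1-y+y^2/2$ for $y<0$. With $0/0=0$, define

$$f(x,y)=V(y)+\frac{x^2}2+q(x,y),\qquad q=\frac{x^2h(y)}{x^2+h(y)},\qquad z=\frac{x^2}{x^2+h(y)}\in[0,1].$$

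Then $f^\star=0$ and

$$\partial_xf=cx\ \text{ with }\ c=1+2(1-z)^2\in[1,3],\qquad\partial_yf=V'(y)+h'(y)z^2.\tag{5}$$

A token gradient is $\nabla f$ plus the following noise.

- For $y<8$, there is no noise.
- For $y\in I_n^-$, the $x$-coordinate receives $e^{-(n+1)^3}\xi$, with $\xi$ uniform on $[-1,1]$.
- For $y\in I_n^+$, the $y$-coordinate receives $3G_n-\zeta/(3G_n)$, with $\zeta\sim\mathrm{Bernoulli}(9G_n^2)$.

The noise is centered and has variance at most one. The second oracle, used in Theorem 2(iii), omits the noise on $I_n^+$.

**Lemma 3.** *The loss $f$ is 4-smooth. For $R\ge1$, it satisfies μ-KŁ with $\mu=1/(6R)$ on $\mathcal X_R=[-R,R]\times[-R,\infty)$.*

*Proof.* First replace $h$ by $h+\iota$ with $\iota>0$, which preserves $h'^2\le2h$. Almost everywhere,

$$q_{xx}=2(1-z)^2(1-4z),\qquad q_{xy}=\frac{4z(1-z)\,xh'}{x^2+h},\qquad q_{yy}=h''z^2-\frac{2z^2h'^2}{x^2+h}.$$

We have $|xh'|\le x^2+h$ and $h'^2/(x^2+h)\le2(1-z)$. So these entries are at most $2$, $1$ and $2$ in absolute value. As $0\le V''\le1$, the modified loss is 4-smooth. It converges uniformly to $f$ as $\iota\to0$, so $f$ is 4-smooth.

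Next, $|h'|z^2\le|x|\,|xh'|/(x^2+h)\le|x|$. By (5), $|x|\le\|\nabla f\|$ and $|V'|\le2\|\nabla f\|$. On $\mathcal X_R$ we have $V\le(1+R)|V'|$, and therefore $f\le V+\frac32x^2\le6R\|\nabla f\|$. ∎

**Lemma 4.** *Let $\eta_k\le\bar\eta$ for all $k$. Choose $j$ with $(1-\alpha)^j\le1/32$, and let $R=\max\{4,4U\bar\eta j\}$. Under either oracle, all iterates lie in $\mathcal X_R$.*

*Proof.* Suppose that $|x|$ first exceeds $R$ at time $k+1$, say with $x_{k+1}>R$. By Lemma 1(ii), the preceding $j$ iterates exist and have $x>R/2$. Their $x$-gradients are at least $R/2-1\ge R/4$, and all earlier ones are at least $-4R$. By (3), $m_k^x\ge\frac{31}{32}\cdot\frac R4-\frac{4R}{32}>0$. Then $x_{k+1}\le x_k$, a contradiction. The case $x_{k+1}<-R$ is symmetric.

Every sampled $y$-gradient is at most $4G_2<1$, and it is at most $-1$ where $y\le0$. If $y$ first falls below $-R$ at time $k+1$, the preceding $j$ iterates have $y<0$. Then $m_k^y<0$ and $y_{k+1}\ge y_k$, again a contradiction. ∎

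Since also $y_k\le US_0$, these lemmas prove Theorem 2(i). Under the second oracle, all coordinates of the token gradients on $\mathcal X_R$ are at most $3R+1$ in absolute value.

From now on, we fix a regime and $\delta>0$ with $\chi+3\delta<1/3$, and take $T$ large. We use $r$ from Lemma 2 and write

$$\tau=\sqrt{\log T},\qquad\theta=e^{-\tau}.$$

The number $1/\theta$ grows faster than every power of $\log T$ and slower than every positive power of $T$.

### B.2 AdamW Does Not Come to Rest

Call step $k$ *$n$-quiet* if $y_k\in I_n^-$, $\eta_k\ge r$ and $|x_k|\le\theta\eta_k$.

**Lemma 5.** *There is $N=O(\tau)$ with the following property. If $\max\{\nu,e^{-n^3}\}\le\theta r$ and $(n+1)^3\le\log T$, then with probability at least $1-T^{-3}$, no $N$ consecutive steps are $n$-quiet.*

*Proof.* In this proof, $g$, $m$ and $v$ refer to the $x$-coordinate. Set

$$N_1=\lceil2\tau/\beta\rceil,\quad N_2=\lceil4\tau\rceil,\quad N_3=\lceil15\tau\rceil,\quad N=N_1+2N_2+N_3+2 .$$

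Fix $k_0$, and suppose that all steps in the window $[k_0,k_0+N-1]$ are $n$-quiet. By Lemma 2(i), learning rates in the window differ by a factor of at most $P=O(N^{p+1})$.

**Step 1: the denominator becomes small.** The noise in $x$ is at most $\min\{1,e^{-y}\}$, which is a 1-Lipschitz function of $y$. So for $i\le k_0$, (5) and Lemmas 1(ii) and 2(i) give

$$|g_i|\le4\theta\eta_{k_0}+8U\sum_{l=i}^{k_0-1}\eta_l\lesssim\eta_{k_0}(1+k_0-i)^{p+2}.$$

Inside the window, $|g_i|\le4\theta\eta_i$. By (3), every $k$ in the window satisfies

$$v_k\lesssim\big((1-\beta)^{k-k_0}+\theta^2P^2\big)\eta_{k_0}^2 .$$

Since $(1-\beta)^{N_1}\le\theta^2$, we get $\sqrt{v_k}+\nu\lesssim\theta P^2\eta_k$ for those $k$ with $k\ge k_0+N_1$.

**Step 2: the gradient must be much smaller than the position.** For these $k$, the update rule gives

$$|m_k|\le\frac{\sqrt{v_k}+\nu}{\eta_k}\big(|x_k|+|x_{k+1}|\big)\lesssim\theta P^2\big(|x_k|+|x_{k+1}|\big).$$

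Also $\alpha|g_k|\le|m_k|+|m_{k-1}|$. Hence, for large $T$ and $k_0+N_1<k<k_0+N-1$,

$$|g_k|\le\sqrt\theta\,\max\{|x_{k-1}|,|x_k|,|x_{k+1}|\}.\tag{6}$$

**Step 3: the position falls to the noise level.** Put $\sigma=e^{-(n+1)^3}/\sqrt B\ge T^{-2}$. By Hoeffding's inequality, outside an event of probability $2NT^{-8}$, the batch noise is at most $4\tau\sigma$ at every step of the window with $y_k\in I_n^-$. Then $|x_k|\le|g_k|+4\tau\sigma$ by (5).

Let $M_i$ be the maximum of $|x_k|$ over $k_0+N_1+i\le k\le k_0+N-1-i$. We have $M_0\le1$, and (6) gives $M_{i+1}\le4\tau\sigma+\sqrt\theta M_i$. Since $\theta^{N_2/2}\le T^{-2}$, it follows that $M_{N_2}\le9\tau\sigma$. Applying (6) once more,

$$y_k\in I_n^-\quad\text{and}\quad|g_k|\le9\tau\sqrt\theta\,\sigma\tag{7}$$

at $N_3$ consecutive steps whose indices depend only on $k_0$.

**Step 4: this is unlikely.** A log-concave density on $\mathbb R$ with variance one is bounded by one (Lovász & Vempala, 2007, Lemma 5.5). Given the past and $y_k\in I_n^-$, the variable $g_k$ is a shifted sum of independent uniform variables. It is therefore log-concave, with variance $\sigma^2/3$. So (7) has conditional probability at most $18\sqrt3\,\tau\sqrt\theta\le\theta^{1/3}$. It holds at all $N_3$ steps with probability at most $\theta^{5\tau}=T^{-5}$.

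A union bound over the at most $T$ values of $k_0$ completes the proof. ∎

### B.3 The Two Barriers

In this subsection, $g$, $m$, $v$ and $u$ refer to the $y$-coordinate. Where $y_k\ge0$, weight decay only moves $y$ backward, so $y_{k+1}-y_k\le-\eta_ku_k$.

**Lemma 6 (Oscillation barrier).** *Let $G_n\le T^{-2\delta}r$, and suppose that no $N$ consecutive steps are $n$-quiet. Suppose that the learning rates on $[k_1,k_2]$ have minimum $\eta^-\ge r$ and maximum $\eta^+\le T^\delta\eta^-$. If $y_{k_1}\le n^3$, then $y_k\le(n+1)^3$ for all $k\in[k_1,k_2+1]$.*

*Proof.* Since $n^3\ge2\delta\log T$, we have $n^2/\tau\to\infty$. Define

$$D=U\eta^+\Big(N+1+\frac1{1-\kappa}\Big)=O(\tau),\qquad Z=\big(n^3+2G_n,\ n^3+2G_n+D\big].$$

The zone $Z$ lies in the first quarter of $I_n$. By (4), on $Z$,

$$h\le G_n(2G_n+D)\lesssim\tau T^{-\delta}(\eta^-)^2,$$

so $h\le(\theta\eta^-)^2$ there for large $T$.

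There is no $y$-noise on $Z$. By (5), every step in $Z$ has $g_k\ge-e^{-n^2}G_n$. A step in $Z$ that is not $n$-quiet has $z\ge1/2$, and so $g_k\ge G_n/8-e^{-n^2}G_n$.

Suppose that steps $k_0,\dots,k$ of $[k_1,k_2]$ all lie in $Z$, with $k\ge k_0+N-1$. One of the last $N$ is not $n$-quiet. By (3) and $N=o(n^2)$,

$$\sum_{i=k_0}^k\alpha_{k,i}g_i\ge G_n\Big(\frac{\alpha(1-\alpha)^N}8-e^{-n^2}\Big)>0 .$$

Lemma 1(i) then gives $-u_k\le U\kappa^{k-k_0+1}$, whatever the gradients before $k_0$ were.

Now suppose that $y$ exceeds $\sup Z$ at some first time in $[k_1,k_2+1]$. Consider the last earlier time at which $y\le\inf Z$. The step from there ends at most $U\eta^+$ above $\inf Z$. The next $N-1$ steps add at most $U\eta^+$ each, and all later steps add at most $U\eta^+/(1-\kappa)$ in total. The sum is less than $D$, a contradiction. ∎

**Lemma 7 (Noise barrier).** *Use the first oracle. Suppose that $\max\{\nu,1/T\}\le G_n\le T^{-\delta}B^{-1/2}$. With probability at least $1-T^{-3}$, all iterates have $y_k<(n+1)^3$.*

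*Proof.* Call step $k$ *rare* if $y_k\in I_n^+$ and some token in its batch has $\zeta=1$. Given the past, this has probability at most $9BG_n^2\le9T^{-2\delta}$. Put $W=\lceil\log^2T\rceil$ and $J=\lceil3/\delta\rceil$. Except with probability $TW^J(9T^{-2\delta})^J\le T^{-3}$, any $W$ consecutive steps include fewer than $J$ rare ones. We assume this event.

By (5), a step in $I_n^+$ that is not rare has $g_k\in[G_n,3G_n]$. Before $y$ first reaches $(n+1)^3$, all gradients satisfy $|g_k|\le T$.

Consider an uninterrupted stay in $I_n^+$ before that time. For a step $k$ of the stay, let $j(k)$ count the consecutive non-rare steps of the stay ending at $k$. Lemma 1(i) gives $-u_k\le U\kappa^{j(k)}$. If $j(k)\ge N_4:=\lceil4\log T/\min\{\alpha,\beta\}\rceil$, the earlier gradients have total weight at most $T^{-4}$ in both moments. Then $m_k\ge G_n/2$ and $v_k\le16G_n^2$, so $u_k\ge1/10$.

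Cut the stay into blocks of $W$ steps, the last possibly shorter. Each block consists of at most $J$ pieces on which $j(k)$ is strictly increasing. So within a block,

$$\sum_k\max\{-u_k,0\}\le\frac{UJ}{1-\kappa}=O(1),$$

and a full block has at least $W-JN_4\ge W/2$ steps with $u_k\ge1/10$.

On a full block contained in $[W,K-W]$, the learning rates agree up to a constant factor, so $y$ decreases over the block. There are at most five other blocks, and each increases $y$ by $O(1)$. The step that begins the stay also has size $O(1)$. Crossing $I_n^+$ requires an advance of $\ell_n/2$, which tends to infinity with $T$. So no crossing occurs. ∎

### B.4 Proof of the Main Theorem

The function $V$ is decreasing and $f-f^\star\ge V(y)$. As $\delta$ is arbitrarily small, it suffices to show that $\max_ky_k\le(\chi+3\delta)\log T$ with probability at least $1-1/T$.

**Case 1: $\chi=\chi_1$.** This case works under either oracle. Choose a constant $C$ such that $T^{-a}\omega_k(1-k/K)^p\ge Cr$ implies $\eta_k\ge r$. The left side is unimodal in $k$, so the inequality holds on an interval of steps. By Lemmas 1(ii) and 2(ii), the steps outside this interval move $y$ by $O(1)$ in total.

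Cut the interval at the mode and wherever the left side crosses a power of $T^{-\delta/2}$. This gives $J'=O(1/\delta)$ subintervals, and on each of them the learning rates differ by a factor of at most $T^\delta$.

Let $n_0$ be the least stage with $G_{n_0}\le T^{-2\delta}r$. Then

$$(n_0+J')^3=(\chi_1+2\delta)\log T+O(\log^{2/3}T)\le(\chi+3\delta)\log T .$$

Since $\chi_1<1/3$, we have $\nu\le\theta r$. Lemma 5 thus applies to each of the stages $n_0,\dots,n_0+J'-1$, with total failure probability at most $J'T^{-3}$.

At the start of the first subinterval, $y=O(1)\le n_0^3$. Apply Lemma 6 to the successive subintervals, using stages $n_0,n_0+1,\dots$ in turn. This gives $\max_ky_k\le(n_0+J')^3+O(1)$, which is at most $(\chi+3\delta)\log T$ for large $T$.

**Case 2: $\chi=\chi_2<\chi_1$.** Let $n$ be the least stage with $G_n\le T^{-\delta}B^{-1/2}$. Then $G_n=T^{-\chi-\delta-o(1)}\ge\max\{\nu,1/T\}$. Lemma 7 gives $\max_ky_k<(n+1)^3=(\chi+\delta+o(1))\log T$.

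This proves parts (ii) and (iii) of Theorem 2. ∎

### B.5 SGD on the Same Instance

With step size $1/4$, `SGD` satisfies $|x_{k+1}|\le\frac34|x_k|+\frac14$ and $y_k\ge-1/4$. Its iterates therefore lie in $\mathcal X_1$, where $\mu=1/6$. Smoothness and Jensen's inequality give

$$F_{k+1}\le F_k-\frac{F_k^2}{288}+\frac1{8B}.$$

While $F_k^2\ge72/B$, this yields $1/F_{k+1}\ge1/F_k+1/576$. Once $F_k^2<72/B$, the gap stays below $\sqrt{72/B}+1/(8B)$. Hence $F_K=O(1/K+B^{-1/2})$, which is $O(T^{-1/3})$ at the BST batch size.

## C LOWER BOUNDS FOR GENERAL SCHEDULES

### C.1 Proof of Theorem 3

Suppose that `AdamW` receives the constant gradient $-\gamma(d-1,1,\dots,1)$. Its direction is then constant, whatever the momenta, and its iterates are $w_k=s_k(c,1,\dots,1)$ with

$$s_0=0,\qquad\delta_k:=s_{k+1}-s_k=\frac{\gamma\,\hat\eta_k}{\gamma+\nu},\qquad c=\frac{(d-1)(\gamma+\nu)}{(d-1)\gamma+\nu}\in[1,2].$$

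We build a loss that has this gradient at each of these points.

Call step $k$ *short* if it appears in the sum (1), and *long* otherwise. Long steps have $\delta_k\ge36\gamma/L$. Define a continuous $Q:\mathbb R\to\mathbb R$ with $Q(0)=0$ that is constant off the long steps and satisfies, on each long step,

$$Q(s_k+\delta_kz)=Q(s_k)+(1+c)\,\delta_k(3z^2-2z^3),\qquad z\in[0,1].$$

Then $Q$ is $C^1$, with $Q'(s_k)=0$, $0\le Q'\le9/2$ and $|Q''|\le L/(2\gamma)$.

Let $s(w)$ be the mean of the last $d-1$ coordinates of $w$, and set

$$t(w)=\frac3{4\mu}-w^1-s(w)+Q(s(w)),\qquad f(w)=\psi(t(w)).$$

Here $\psi=0$ on $(-\infty,0]$ and $\psi'(t)=(d-1)\gamma\min\{4\mu t,1\}$ for $t\ge0$, so $f^\star=0$.

We have $1\le\|\nabla t\|^2\le14$, and $\|\nabla^2t\|\le L/(2\gamma(d-1))$ almost everywhere. Hence $\|\nabla^2f\|\le56\mu(d-1)\gamma+L/2\le L$. Wherever $t\le1/\mu$, convexity of $\psi$ gives $f\le t\psi'(t)\le\|\nabla f\|/\mu$.

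Now follow $t$ along the segment from $w_0$ to $w_K$. By (1), the short steps lower it by at most $1/(4\mu)$ in total. A long step returns it to its previous value, with deviation at most

$$3\delta_k\max_{z\in[0,1]}|3z^2-2z^3-z|\le0.3\,\delta_k\le\frac1{4\mu}.$$

So $t\in[1/(4\mu),1/\mu]$ on the segment. It follows that $\nabla f(w_k)$ is the prescribed gradient, and by induction the $w_k$ are the true iterates. Assumption 2 holds on the segment, and there $f\ge\psi(1/(4\mu))=(d-1)\gamma/(8\mu)$. ∎

**Consequences.** Take a schedule from Definition 3.1 with $\eta_k\le1/(2\mu)$ and $\lambda S_0=O(1)$, so that $\hat\eta_k\asymp\eta_k$ for large $T$. By Lemma 2(ii), the left side of (1) is $O\big(\gamma(\gamma+\nu)^{1/p}r^{-1-1/p}\big)$. Let $c_0>0$ be a small constant.

If $\nu\le c_0r$ and $dr\le1$, the choice $\gamma=c_0r$ gives a gap of order $dr$, which matches the schedule term in Theorem 1. For $d=2$ and $a=0$, the choice $\gamma=c_0\min\{r,\nu^{-1/p}/K\}$ gives (2).

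### C.2 Proof of Theorem 4

**(i)** Suppose that $\mathcal E\le C\log K/K$ for all large $K$. Take $\gamma=9\mu C\log K/K$, which exceeds $\nu$ for large $K$. The conclusion of Theorem 3 is then false, so (1) fails. Since $\hat\eta_k\asymp\eta_k$, there is a constant $C'$ such that

$$\sum_{k:\,\eta_k<t_K}\eta_k>\frac1{12\mu},\qquad t_K=\frac{C'\log K}K .$$

By monotonicity of $\varphi$, this sum is at most $t_K+K\int_0^1\varphi\,\mathbf 1[\varphi<t_K]$. So for large $K$,

$$\int_0^1\frac{\varphi}{t_K}\,\mathbf 1[\varphi<t_K]\ge\frac1{24\mu C'\log K}.$$

Sum over $K=2^n$ for all large $n$. The right sides have an infinite sum. The left sides sum to at most $3$, because successive values of $t_K$ have ratio at most $2/3$. This is a contradiction.

**(ii)** Put $\eta_K=0$ and $\eta_k'=\max\{\eta_k,\eta K^{-2}\}$. Wherever $\varphi\ge\eta K^{-2}$, the derivative of $\log\varphi$ is at most $(1+2\log K)^{1+\delta}/\delta$. Hence

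$$0\le\log\frac{\eta'_k}{\eta'_{k+1}}\le\epsilon_K:=\frac{(1+2\log K)^{1+\delta}}{\delta K}.$$

With (3), this gives $\tilde\eta_k\lesssim\eta_k'$ for large $K$. It also gives $\eta_i'-\eta_{i+1}'\le\epsilon_K\eta_i'$. Summing over $k\le i<K$,

$$\eta_k'\le\eta K^{-2}+\epsilon_K(S_k+\eta/K)\lesssim\epsilon_K(1+\mu S_k).$$

Thus $\rho\lesssim\epsilon_K$. Finally, $S_0\asymp K$, and Assumptions 1 and 2 imply $f(w_0)-f^\star\le2L/\mu^2$. Theorem 1 gives

$$\mathcal E(T)=O(\epsilon_K+B^{-1/2}+\nu)=O(T^{-1/3}\log^{1+\delta}T).\qquad∎$$
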